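\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}

\title{A Short Hamiltonian Proof of Reach-avoid Backstepping for Systems with Mixed Relative Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reach-avoid certificates are much easier to find for a single integrator than for a high-order plant. A theorem of Ding, Yuan and Deka transfers such a certificate, given a sufficiently differentiable certificate and feedback, to a square control-affine system with a vector relative degree and unconstrained inputs. We prove this theorem without designing any virtual controller. We write down the closed loop first, as the single-integrator feedback plus a Hamiltonian vector field of the certificate. Skew-symmetry gives the required inequality in one line, and a triangular change of coordinates realizes this closed loop on the plant. Our auxiliary functions depend on the lower derivatives of all outputs. The original formulas omit the coupling between outputs, and two examples show that they need correction on this point.
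\end{abstract}

\section{Introduction}

Many safety-critical tasks require a system to arrive at a target and to respect a constraint on the way. Control barrier functions \cite{ames} express the constraint through a differential inequality for a scalar function. The exponential control guidance-barrier functions (ECGBFs) of Xue \cite{xue}, which build on \cite{xueetal}, capture both requirements in one inequality. Such functions are hard to find when the input acts only on high derivatives of the constrained outputs.

Backstepping \cite{kkk,khalil} addresses this difficulty by adding one layer of integrators at a time. Taylor, Ong, Molnar and Ames \cite{taylor} adapted it to barrier functions, including systems of mixed relative degree. Cohen, Cosner and Ames \cite{cohen} combined their construction with feedback linearization. Ding, Yuan and Deka \cite[Theorem 2]{dyd} then formulated the reach-avoid version for multi-input multi-output (MIMO) systems, which has since been used in predictive control \cite{dbd}. That theorem is our subject.

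These proofs start from the plant, differentiate a candidate certificate, and choose virtual controllers to cancel the unwanted terms. In \cite{dyd} the whole derivative is expanded and regrouped. In \cite[Theorem 5]{taylor}, on which \cite{cohen} relies, a recursion is specified and the verifying calculation is left to the reader. The most economical version we know iterates a two-layer lemma, as in \cite[Section 14.3]{khalil} and as indicated for barrier functions in \cite{coa}. It still builds a new plant, certificate and controller at every layer.

We argue in the opposite direction. We start from a closed loop for which the inequality is evident, and check that the plant can realize it. The ingredients are classical. Backstepping is known to produce error equations with skew-symmetric couplings \cite{kkk}. Prescribing a Hamiltonian closed loop is the principle of interconnection and damping assignment \cite{ortega}, and choosing a target system first is usual in backstepping for partial differential equations \cite{vazquez}. Output derivatives are standard coordinates \cite{isidori}. Our contribution is the proof obtained by combining these ideas.
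\begin{itemize}
\item For square systems with any vector relative degree and unconstrained inputs, we derive the certificate inequality of \cite{dyd} from one vector field given in closed form. We allow any positive weights and any admissible single-integrator feedback, keep the same rate, and differentiate the data no more often than the formulas of \cite{dyd} do.
\item The proof accounts for the coupling between outputs without further work. It also recovers the recursion of \cite{dyd} with the missing cross derivatives restored. Without them the recursion can fail to give a certificate.
\end{itemize}

\textit{Notations:} Vectors and matrices are set in bold. We write $\cL_{\bm F}V=\nabla V\cdot\bm F$ for the derivative of $V$ along a vector field $\bm F$, and $\cL_{\bm F}^l$ for its $l$-fold iterate. The class $C^p$ consists of the $p$ times continuously differentiable functions. A bar denotes closure in the state space.

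\section{Preliminaries and Background}

On an open set $\cX\subseteq\R^n$, consider the system
\begin{equation}\label{eq:plant}
\dot{\bm x}=\bm f(\bm x)+\sum_{j=1}^m\bm g_j(\bm x)u_j,\qquad \bm y=\bm h(\bm x),
\end{equation}
with $\bm u,\bm y\in\R^m$, locally Lipschitz $\bm f,\bm g_j$, and smooth $\bm h$.

\begin{problem}
Given a safe set $\cC$ and a target $\cX^r$, find a feedback and a subset of $\cC$ from which the closed loop reaches $\cX^r$ without first leaving $\cC$.
\end{problem}

\begin{assumption}\label{as:sets}
There are $C^1$ functions $\psi,\phi:\R^m\to\R$ with
\begin{align*}
\cC&=\{\bm x\in\cX\mid\psi(\bm h(\bm x))>0\},\\
\cX^r&=\{\bm x\in\cX\mid\phi(\bm h(\bm x))<0\},
\end{align*}
and $\cC\cap\cX^r\ne\emptyset$.
\end{assumption}

In \cite{dyd} the safe set and its intersection with the target must also have no isolated points. This is automatic for open sets.

\subsection{Reach-avoid Certificates}

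For a $C^1$ function $V$ on $\cX$, let $\cL_{V,\bm u}$ denote its derivative along \eqref{eq:plant} with input $\bm u$.

\begin{definition}[\cite{xue,dyd}]\label{def:ecgbf}
Suppose that $\cC_V=\{V>0\}$ meets $\cX^r$. Then $V$ is an \emph{ECGBF} with respect to $\cC_V$ and $\cX^r$, with rate $\lambda>0$, if
\[
\sup_{\bm u\in\R^m}\cL_{V,\bm u}\ge\lambda V\quad\text{on }\overline{\cC_V\setminus\cX^r}.
\]
\end{definition}

\subsection{Feedback Linearization}

\begin{assumption}\label{as:degree}
System \eqref{eq:plant} has vector relative degree $\{\gamma_1,\dots,\gamma_m\}$ on $\cX$. That is, $\cL_{\bm g_j}\cL_{\bm f}^{s}h_i=0$ for $0\le s\le\gamma_i-2$, and the matrix $\bm A=(\cL_{\bm g_j}\cL_{\bm f}^{\gamma_i-1}h_i)_{i,j}$ is invertible. The functions
\[
\eta^i_l=\cL_{\bm f}^{l-1}h_i,\qquad 1\le i\le m,\quad 1\le l\le\gamma_i,
\]
are $C^1$, and $\bm A$ and $\bm a=(\cL_{\bm f}^{\gamma_i}h_i)_i$ are locally Lipschitz.
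\end{assumption}

If the relative degree is defined only near a point, take $\cX$ to be such a neighborhood. Put $N=\sum_i\gamma_i$ and $\gamma=\max_i\gamma_i$. By the chain rule, $\bm\eta=(\eta^i_l)\in\R^N$ obeys
\begin{equation}\label{eq:chains}
\dot\eta^i_l=\eta^i_{l+1}\quad(l<\gamma_i),\qquad\dot\eta^i_{\gamma_i}=v_i,
\end{equation}
where $\bm v=\bm a+\bm A\bm u$ can be assigned freely. We call $i$ the \emph{channel} and $l$ the \emph{level} of $\eta^i_l$. The vector $\bm z_l$ collects the components of $\bm\eta$ of level at most $l$, so $\bm z_1=\bm y$.

\section{Reach-avoid Backstepping through a Hamiltonian Model}

As in \cite[(19)]{dyd} and \cite[Lemma 1]{dbd}, we start from an ECGBF $\psi$ for the single integrator $\dot{\bm y}=\bm v$, given together with a feedback $\bm k_1=(k_1^1,\dots,k_1^m):\R^m\to\R^m$ and a rate $\lambda>0$ such that
\begin{equation}\label{eq:base}
\nabla\psi(\bm y)\cdot\bm k_1(\bm y)\ge\lambda\psi(\bm y)\quad\text{on }\overline{\cC\setminus\cX^r}.
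\end{equation}
For weights $\mu^i_l>0$, the candidate certificate is
\begin{equation}\label{eq:Psi}
\Psi(\bm x)=\psi(\bm y)-\sum_{i=1}^m\sum_{l=1}^{\gamma_i-1}
\frac{\big(\eta^i_{l+1}-k^i_l(\bm z_l)\big)^2}{2\mu^i_l},
\end{equation}
where the functions $k^i_l$ with $l\ge2$ are to be found.

In \cite[(21)]{dyd} the arguments of $k^i_l$ are listed from channel $i$ alone, although $k^i_1$ is introduced there as a function of all of $\bm y$. We use all channels, as in \cite{taylor,cohen}. Examples \ref{ex:recursion} and \ref{ex:separate} show that the theorem is false if either the printed recursion or the printed list of arguments is taken literally.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:sets} and \ref{as:degree} hold, and let $\psi,\bm k_1\in C^{\max(1,\gamma-1)}$ satisfy \eqref{eq:base}.
\begin{enumerate}
\item[(a)] For any positive weights there are $C^1$ functions $k^i_l(\bm z_l)$, $2\le l<\gamma_i$, and a continuous feedback $\bm k$ with
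\begin{equation}\label{eq:goal}
\cL_{\Psi,\bm k}\ge\lambda\Psi\quad\text{on }\overline{\cC\setminus\cX^r}.
\end{equation}
If $\psi,\bm k_1\in C^\gamma$, then $\bm k$ is locally Lipschitz.
\item[(b)] The weights can be chosen so that $\cC_\Psi\subseteq\cC$ meets $\cX^r$. For all such weights, $\Psi$ is an ECGBF for \eqref{eq:plant} with respect to $\cC_\Psi$ and $\cX^r$, with rate $\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The model.} Index $\bm\xi\in\R^N$ like $\bm\eta$, let $\bm\xi_1\in\R^m$ be its first level, and put
\[
H(\bm\xi)=\psi(\bm\xi_1)-\sum_{i=1}^m\sum_{l=1}^{\gamma_i-1}\frac{(\xi^i_{l+1})^2}{2\mu^i_l}.
\]
Let $\bm J$ be the skew-symmetric matrix whose nonzero entries are $J_{(i,l+1),(i,l)}=\mu^i_l=-J_{(i,l),(i,l+1)}$. Consider
\begin{equation}\label{eq:model}
\dot{\bm\xi}=\bm F(\bm\xi):=\big(\bm k_1(\bm\xi_1),\bm0\big)+\bm J\nabla H(\bm\xi),
\end{equation}
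where $\bm k_1$ occupies the first level. Since $\nabla H\cdot\bm J\nabla H=0$,
\begin{equation}\label{eq:energy}
\cL_{\bm F}H=\nabla\psi\cdot\bm k_1.
\end{equation}

\emph{The coordinates.} Write $[l]$ for any function of the components of $\bm\xi$ of level at most $l$, with $[0]=0$. Since $-\mu^i_l\,\partial H/\partial\xi^i_{l+1}=\xi^i_{l+1}$, the model has the form
\begin{equation}\label{eq:shape}
\dot\xi^i_l=\xi^i_{l+1}+[l],\qquad\text{where }\xi^i_{\gamma_i+1}:=0.
\end{equation}
Thus $\cL_{\bm F}[l-1]=[l]$, and differentiating $\xi^i_1$ repeatedly gives
\[
T^i_l(\bm\xi):=\cL_{\bm F}^{l-1}\xi^i_1=\xi^i_l+[l-1],\qquad1\le l\le\gamma_i.
\]
The map $\bm T:\R^N\to\R^N$ can therefore be inverted by substitution. The solution of $\bm\eta=\bm T(\bm\xi)$ has the form
\begin{equation}\label{eq:inverse}
\bm\xi_1=\bm z_1,\qquad\xi^i_{l+1}=\eta^i_{l+1}-k^i_l(\bm z_l).
\end{equation}
This defines the $k^i_l$. For $l=1$ it returns the given functions, because $T^i_2=\xi^i_2+k^i_1(\bm\xi_1)$. Hence $\Psi=H\circ\bm T^{-1}\circ\bm\eta$.

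\emph{The feedback.} By the definition of $\bm T$, the model in the coordinates $\bm\eta=\bm T(\bm\xi)$ is \eqref{eq:chains} with $v_i=(\cL_{\bm F}^{\gamma_i}\xi^i_1)\circ\bm T^{-1}$. So under
\begin{equation}\label{eq:feedback}
\bm k(\bm x)=\bm A(\bm x)^{-1}\big(\bm v(\bm\eta(\bm x))-\bm a(\bm x)\big)
\end{equation}
the vector $\bm T^{-1}(\bm\eta(\bm x))$ obeys \eqref{eq:model}. By \eqref{eq:energy}, \eqref{eq:base} and $\psi\ge\Psi$,
\[
\cL_{\Psi,\bm k}=\nabla\psi\cdot\bm k_1\ge\lambda\psi\ge\lambda\Psi
\quad\text{on }\overline{\cC\setminus\cX^r}.
\]
The function $\cL_{\bm F}^l\xi^i_1$ contains derivatives of $\psi$ and $\bm k_1$ of order at most $l-1$. So $\bm T$ and $\bm T^{-1}$ are $C^1$, and $\bm v$ is continuous, or $C^1$ if $\psi,\bm k_1\in C^\gamma$. This proves (a).

\emph{The sets.} We have $\cC_\Psi\subseteq\cC$ because $\Psi\le\psi$. The first $l$ levels of $\bm F$, and hence the functions $k^i_l$, involve only weights $\mu^j_s$ with $s<l$. Fix $\bm x^*\in\cC\cap\cX^r$. For $l=1,2,\dots$ in turn, take each $\mu^i_l$ so large that its term in \eqref{eq:Psi} is less than $\psi(\bm h(\bm x^*))/N$ at $\bm x^*$. Then $\bm x^*\in\cC_\Psi$. The rest of (b) follows from \eqref{eq:goal} and Definition \ref{def:ecgbf}.
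\end{proof}

The feedback \eqref{eq:feedback} does not involve $\lambda$. The feedback of \cite{dyd} has additional terms with coefficient $\lambda/2$. These are not needed, but the same proof covers them.

\begin{proposition}\label{prop:recursion}
Under the hypotheses of Theorem \ref{thm:main}, fix $\sigma\le\lambda/2$ and write $e^i_l=\eta^i_{l+1}-k^i_l$. The conclusions of the theorem hold for the functions defined, for $1\le l<\gamma_i$, by
\begin{equation}\label{eq:recursion}
k^i_{l+1}=\dot k^i_l+\sigma e^i_l+\mu^i_l
\begin{cases}
\partial\psi/\partial y_i,&l=1,\\
-e^i_{l-1}/\mu^i_{l-1},&l\ge2,
\end{cases}
\end{equation}
and the feedback \eqref{eq:feedback} with $v_i=k^i_{\gamma_i}$. The dot denotes the total derivative along all channels of \eqref{eq:chains} with this $\bm v$.
\end{proposition}

\begin{proof}
Add $\sigma\xi^i_l$ to $F^i_l$ for every $l\ge2$. This preserves \eqref{eq:shape} and subtracts $2\sigma(\psi-H)$ from the right side of \eqref{eq:energy}. Since $\lambda\psi-2\sigma(\psi-\Psi)\ge\lambda\Psi$, the proof above applies.

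It remains to identify the resulting functions. Differentiating \eqref{eq:inverse} gives $\dot\xi^i_{l+1}=\xi^i_{l+2}+k^i_{l+1}-\dot k^i_l$. The modified model gives $\dot\xi^i_{l+1}=\xi^i_{l+2}+\sigma\xi^i_{l+1}+\mu^i_l\,\partial H/\partial\xi^i_l$. Equating these yields \eqref{eq:recursion}. The recursion determines its solution, since $\dot k^i_l$ involves $v_j$ only when $\gamma_j\le l$.
\end{proof}

For $\sigma=\lambda/2$, this is the recursion of \cite[Proposition 1]{dyd}, with index misprints corrected and with total derivatives in place of derivatives within one channel. If $k^i_1$ and $\partial\psi/\partial y_i$ depend only on $y_i$ for every $i$, then \eqref{eq:model} splits into channels. In that case the two derivatives agree, and $k^i_l$ depends only on channel $i$.

The consequence for trajectories follows by the usual comparison argument for ECGBFs \cite{xue}, which we include for completeness.

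\begin{corollary}
In the setting of Theorem \ref{thm:main}, suppose that $\psi\circ\bm h\le M$ on $\cC$. Apply any locally Lipschitz feedback satisfying \eqref{eq:goal}. Let $\bm x_0\in\cC_\Psi$ and $\tau>\lambda^{-1}\log(M/\Psi(\bm x_0))$. If the solution from $\bm x_0$ exists in $\cX$ until it enters $\cX^r$ or until time $\tau$, then it enters $\cX^r$ by time $\tau$ without first leaving $\cC_\Psi$.
\end{corollary}

\begin{proof}
While the solution stays in $\cC_\Psi\setminus\cX^r$, \eqref{eq:goal} gives
\[
0<e^{\lambda t}\Psi(\bm x_0)\le\Psi(\bm x(t))\le M.
\]
By continuity, $\Psi$ cannot fall to zero before the target is entered. The inequality is impossible at $t=\tau$.
\end{proof}

Existence of the solution is assumed because $\Psi$ does not constrain the internal dynamics or keep the state away from the boundary of $\cX$.

\begin{remark}
The earlier arguments construct the $k^i_l$ and prove the inequality together, through a cancellation at each level. Here the inequality comes from \eqref{eq:energy}, before any $k^i_l$ with $l\ge2$ has been defined. The proof of Theorem \ref{thm:main} uses no formula for these functions or their derivatives, and no intermediate plants or certificates. Its induction on levels records only which variables a function depends on. Unequal relative degrees need no separate treatment, because the model has no inputs that could appear during differentiation. Proposition \ref{prop:recursion} shows that the saving lies in the proof: the resulting feedback is itself a backstepping controller.
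\end{remark}

\section{Examples}

The first example carries out the construction. The other two justify our correction of the statement in \cite{dyd}.

\begin{example}\label{ex:mixed}
Let $\dot y_1=u_1$ and $y_2^{(3)}=u_2$, so the relative degree is $\{1,3\}$. Take unit weights and
\begin{gather*}
\psi=\tfrac12(1-\|\bm y\|^2),\qquad\phi=\|\bm y\|^2-\tfrac14,\\
\bm k_1=(y_2-y_1,\,-y_1-y_2).
\end{gather*}
Then $\nabla\psi\cdot\bm k_1=\|\bm y\|^2$, so \eqref{eq:base} holds with $\lambda=\frac12$. With $p=\xi^2_2$ and $q=\xi^2_3$, the model is
\begin{align*}
\dot y_1&=y_2-y_1,&\dot y_2&=-y_1-y_2+p,\\
\dot p&=-y_2+q,&\dot q&=-p.
\end{align*}
Differentiating $y_2$ and substituting gives
\begin{align*}
p&=\dot y_2+y_1+y_2,&q&=\ddot y_2+\dot y_2-y_1+2y_2,\\
u_1&=y_2-y_1,&u_2&=-2y_1-3\dot y_2-\ddot y_2.
\end{align*}
The certificate $\Psi=\psi-\frac12(p^2+q^2)$ satisfies $\dot\Psi=\|\bm y\|^2$.
\end{example}

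\begin{example}\label{ex:recursion}
Keep $\psi$, $\phi$, $\bm k_1$ and the weights of Example \ref{ex:mixed}, and take the plant $\bm y^{(3)}=\bm u$. For any $\lambda>0$, the recursion printed in \cite[(26)]{dyd} and \cite[Lemma 1]{dbd} gives
\[
k^i_2=\frac{\partial\psi}{\partial y_i}+\frac{\partial k^i_1}{\partial y_i}\,\dot y_i+\frac\lambda2(\dot y_i-k^i_1).
\]
Consider the state with $\bm y=(\frac12,0)$, $\dot{\bm y}=(0,-\frac12)$ and $\ddot y_i=k^i_2$, which lies outside the target. There $e^1_1=\frac12$ and the other errors vanish, so $\Psi=\frac14$. Also $\dot\psi=0$ and $\dot e^1_1=\lambda/4$. Hence $\dot\Psi=-\lambda/8$ for every input, and this $\Psi$ is not an ECGBF with any rate.
\end{example}

\begin{example}\label{ex:separate}
Let $\ddot{\bm y}=\bm u$ in $\R^2$, and put
\[
s=\|\bm y\|^2-\tfrac32,\qquad\psi=1-s^2,\qquad\phi=s^2-\tfrac1{16}.
\]
On $\overline{\cC\setminus\cX^r}$ we have $\|\nabla\psi\|^2=16s^2\|\bm y\|^2\ge\frac12\ge\frac12\psi$. So \eqref{eq:base} holds with $\bm k_1=\nabla\psi$.

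Suppose that \eqref{eq:Psi} were an ECGBF for some weights and some $C^1$ functions $k^i_1(y_i)$ of one channel each. Where $\dot{\bm y}=\bm k_1(\bm y)$, we have $\Psi=\psi$ and $\dot\Psi=\nabla\psi\cdot\bm k_1$ for every input. The outputs $(1,0)$, $(0,1)$ and $(1,1)$ are safe and outside the target, so $\nabla\psi\cdot\bm k_1$ would be positive at all three. Its values there are
\[
2k^1_1(1),\qquad2k^2_1(1),\qquad-2k^1_1(1)-2k^2_1(1),
\]
which sum to zero, a contradiction.
\end{example}

\section{Conclusion}

For square systems with a vector relative degree, unconstrained inputs and sufficiently differentiable data, reach-avoid backstepping follows from two properties of the model \eqref{eq:model}. Its Hamiltonian part conserves the certificate, and its output derivatives form triangular coordinates. The auxiliary functions and the feedback, including the coupling between channels, are read off from these coordinates. Input bounds, which are studied in \cite{dbd}, are outside the scope of this argument.

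\begin{thebibliography}{99}

\bibitem{ames}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~8, pp.~3861--3876, 2017.

\bibitem{xue}
B.~Xue, ``Reach-avoid controllers synthesis for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~69, pp.~8892--8899, 2024.

\bibitem{xueetal}
B.~Xue, N.~Zhan, M.~Fr\"anzle, J.~Wang, and W.~Liu, ``Reach-avoid verification based on convex optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~69, no.~1, pp.~598--605, 2024.

\bibitem{kkk}
M.~Krsti\'c, I.~Kanellakopoulos, and P.~V. Kokotovi\'c, \emph{Nonlinear and Adaptive Control Design}. Wiley, 1995.

\bibitem{khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.

\bibitem{taylor}
A.~J. Taylor, P.~Ong, T.~G. Molnar, and A.~D. Ames, ``Safe backstepping with control barrier functions,'' in \emph{Proc. IEEE Conf. Decision and Control}, pp.~5775--5782, 2022. arXiv:2204.00653.

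\bibitem{cohen}
M.~H. Cohen, R.~K. Cosner, and A.~D. Ames, ``Constructive safety-critical control: Synthesizing control barrier functions for partially feedback linearizable systems,'' \emph{IEEE Control Systems Letters}, 2024. arXiv:2406.02709.

\bibitem{dyd}
J.~Ding, D.~Yuan, and S.~A. Deka, ``Backstepping reach-avoid controller synthesis for multi-input multi-output systems with mixed relative degrees,'' arXiv:2505.03612, 2025.

\bibitem{dbd}
J.~Ding, N.~J. Bhave, and S.~A. Deka, ``Reach-avoid model predictive control with guaranteed recursive feasibility via input constrained backstepping,'' arXiv:2604.03407, 2026.

\bibitem{coa}
M.~H. Cohen, P.~Ong, and A.~D. Ames, ``Input-to-state safe backstepping: Robust safety-critical control with unmatched uncertainties,'' arXiv:2602.03691, 2026.

\bibitem{ortega}
R.~Ortega, A.~van der Schaft, B.~Maschke, and G.~Escobar, ``Interconnection and damping assignment passivity-based control of port-controlled Hamiltonian systems,'' \emph{Automatica}, vol.~38, no.~4, pp.~585--596, 2002.

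\bibitem{vazquez}
R.~Vazquez, J.~Auriol, F.~Bribiesca-Argomedo, and M.~Krsti\'c, ``Backstepping for partial differential equations: A survey,'' arXiv:2410.15146, 2024.

\bibitem{isidori}
A.~Isidori, \emph{Nonlinear Control Systems: An Introduction}. Springer, 1985.

\end{thebibliography}

\end{document}
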